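\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alem}[thm]{Lemma}
\newtheorem{aprop}[thm]{Proposition}
\newtheorem{arem}[thm]{Remark}
\newenvironment{adem}[1][]{\par\noindent{\bf Proof #1. }}{\hfill\rule{2mm}{3mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\un}{\mathbf{1}}

\title{On the optimal transport between two probability measures sharing the independence copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two product probability measures on $\R^n$ and the cost $\|x-y\|_q^p$. Inverting the marginal distribution functions gives an optimal coupling when $p=q$, but may overestimate the Wasserstein distance by a factor of order $n^{1/p-1/q}$ when $p<q$. We show that the distance can still be estimated from one-dimensional quantile couplings, with no regularity assumption on the marginals. One splits the marginals into regimes which remain close to them in Hellinger distance, and averages the costs of the quantile couplings of the regimes. The best such average bounds the Wasserstein distance from above, up to a universal constant. It exceeds it by at most a logarithmic factor, and by a doubly logarithmic one when $p=1$. The exponents of these factors are sharp. For a truncated sum of arbitrary coordinate-wise costs, we obtain the optimal cost up to a universal constant.
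\end{abstract}

\noindent{\bf Keywords:} Optimal transport, Copula, Product measure, Wasserstein distance, Hellinger distance, Tensorization.

\noindent{\bf AMS Classification (2020):} 49Q22, 60E05, 60E15.

\section{Optimal transport between two probability measures sharing the independence copula}

Let $\mu$ and $\rho$ be probability measures on $\R^n$ with marginals $\mu_i$ and $\rho_i$. As in \cite{aj}, we write $\nu<^\mu_\rho$ when $\nu$ is a coupling of $\mu$ and $\rho$, and we set, for $p,q\in[1,+\infty)$,
$$\W_{p,q}(\mu,\rho)=\inf_{\nu<^\mu_\rho}\left(\int\|x-y\|_q^p\,\nu(dx,dy)\right)^{1/p}.$$
On the real line, an optimal coupling is obtained by evaluating the quantile functions $F_\mu^{-1}$ and $F_\rho^{-1}$ at the same uniform variable. When $\mu$ and $\rho$ have a common copula, one can do this in each coordinate, the vector of uniform variables being drawn from the copula. Alfonsi and Jourdain \cite{aj} proved that the resulting coupling $\mu\diamond\rho$ is optimal for $p=q$, so that
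\begin{equation}\label{qq}
\W_{q,q}^q(\mu,\rho)=\sum_{i=1}^n\int_0^1|F_{\mu_i}^{-1}(u)-F_{\rho_i}^{-1}(u)|^q\,du,
\end{equation}
and that it is in general not optimal for $p\ne q$. This leaves two questions: how large is $\W_{p,q}$, and what should replace $\mu\diamond\rho$? We study them for the independence copula. From now on, $\mu=\mu_1\otimes\dots\otimes\mu_n$ and $\rho=\rho_1\otimes\dots\otimes\rho_n$.

The case $p>q$ is easy. Rosenthal's inequality \cite{ros} states that $\E[(\sum_i\xi_i)^s]\le C_s((\sum_i\E\xi_i)^s+\sum_i\E\xi_i^s)$ for $s\ge1$ and independent $\xi_i\ge0$. It bounds the cost of $\mu\diamond\rho$ by $C_{p/q}(\W_{q,q}^p+\W_{p,p}^p)\le 2C_{p/q}\W_{p,q}^p$. We therefore assume that $p<q$, which includes the Kantorovich distance $\W_{1,2}$ of the Euclidean space, and we set
$$\gamma=\frac1p-\frac1q.$$
The cost is now a concave function of $\sum_i|x_i-y_i|^q$. A good coupling should thus move many coordinates together on rare events, although the coordinates must remain independent under each of its two marginals.

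The extent to which this is possible is governed by the Hellinger distance. For probability measures on $\R$, let $h^2(\eta',\eta)=\frac12\int(\sqrt{d\eta'}-\sqrt{d\eta})^2$. For product measures, let $H^2(\mu',\mu)=\sum_{i=1}^nh^2(\mu'_i,\mu_i)$. A {\it decomposition} of $(\mu,\rho)$ is a finite family $(\alpha_k,\mu^k,\rho^k)$, where the weights $\alpha_k>0$ sum to one and $\mu^k,\rho^k$ are product probability measures such that
$$\forall i\in\{1,\dots,n\},\qquad\sum_k\alpha_k\mu_i^k=\mu_i\quad\text{and}\quad\sum_k\alpha_k\rho^k_i=\rho_i.$$
Only the one-dimensional marginals are constrained: the mixture of the measures $\mu^k$ need not be $\mu$. We call the pairs $(\mu^k,\rho^k)$ {\it regimes}. The decomposition is {\it admissible} if $H(\mu^k,\mu)\le1$ and $H(\rho^k,\rho)\le 1$ for all $k$. We define
\begin{equation}\label{defM}
\M_{p,q}^p(\mu,\rho)=\inf\ \sum_k\alpha_k\left(\sum_{i=1}^n\int_0^1|F_{\mu^k_i}^{-1}(u)-F_{\rho^k_i}^{-1}(u)|^q\,du\right)^{p/q},
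\end{equation}
where the infimum runs over the admissible decompositions. Last, we set
$$D=\sup_{\nu<^\mu_\rho}\left(\int\|x-y\|_q^q\,\nu(dx,dy)\right)^{1/q}\quad\text{and}\quad\Lambda=1+\log\frac{D}{\W_{p,q}(\mu,\rho)}\ \ge1 .$$

\begin{thm}\label{main}
There is a universal constant $C$ such that the following holds for all $n\ge1$, all $1\le p<q<\infty$ and all distinct product probability measures $\mu,\rho$ on $\R^n$ with finite moments of order $q$.
\begin{itemize}
\item[(i)] One has $\W_{p,q}(\mu,\rho)\le 15^\gamma\,\M_{p,q}(\mu,\rho)$.
\item[(ii)] If $\tau\in(0,1]$ and $\frac1r=\frac1p-\tau\gamma$, then $\M_{p,q}(\mu,\rho)\le C\tau^{-\gamma}\,\W_{r,q}(\mu,\rho)$. Moreover,
\begin{equation}\label{log}
\M_{p,q}(\mu,\rho)\le C\Lambda^\gamma\,\W_{p,q}(\mu,\rho).
\end{equation}
\item[(iii)] If $p=1$, then
\begin{equation}\label{loglog}
\M_{1,q}(\mu,\rho)\le C(1+\log\Lambda)^\gamma\,\W_{1,q}(\mu,\rho).
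\end{equation}
\end{itemize}
The exponent $\gamma$ cannot be lowered in \eqref{loglog}, nor in \eqref{log} when $p>1$, even if $C$ is allowed to depend on $p$ and $q$.
\end{thm}

For instance, for product measures on $[0,1]^n$, formula \eqref{defM} gives the Euclidean Kantorovich distance up to a factor $C\sqrt{\log\log(16n/\W_{1,2})}$. Since the constants do not depend on $q$, the supremum norm is covered by taking $q\ge\log n$. We do not obtain $\W_{p,q}$ up to a constant factor, and the last assertion shows that \eqref{defM} cannot achieve this.

\begin{arem}\label{ex}
The comparison of norms shows that $\mu\diamond\rho$ overestimates $\W_{p,q}$ by at most $n^\gamma$, and this order is attained. Let $n\ge2$, let $\mu_i$ be uniform on $\{1,\dots,n\}$, let $\mu_i^+$ be its image by $x\mapsto\min(x+1,n)$, and let $\rho_i=(1-\varepsilon)\mu_i+\varepsilon\mu_i^+$. Under $\mu\diamond\rho$, the coordinates move by one unit independently, with probability $\varepsilon(1-1/n)$. For $\varepsilon\le1/n$ the cost is of order $n\varepsilon$. On the other hand, the regimes $(\mu,\mu)$ and $(\mu,\mu^+)$, with weights $1-\varepsilon$ and $\varepsilon$, are admissible because $h^2$ is at most the total variation distance. Hence $\W_{p,q}^p\le15\,\varepsilon n^{p/q}$.
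\end{arem}

\begin{arem}
When each marginal has $m$ atoms, $\W_{p,q}^p$ is a linear program with $m^{2n}$ variables, whereas \eqref{defM} reduces to a small convex program. Let $r_0=\max_i\W_{1,1}(\mu_i,\rho_i)\le\M_{p,q}$ and $r_k=2^{k/p}r_0$, up to the first $r_K$ exceeding all the distances between the two supports. Minimize
$$\sum_{k=0}^K\Big(r_k^p\alpha_k+r_k^{p-q}\sum_{i=1}^n\int|x-y|^q\sigma_i^k(dx,dy)\Big)$$
over the non-negative measures $\sigma_i^k$ of mass $\alpha_k$ whose normalized marginals form an admissible decomposition. This is a convex problem with $O(nm^2(K+1))$ variables. Its value is at least $\M_{p,q}^p$, because $r^p+r^{p-q}w^q\ge w^p$. It is at most $5\M_{p,q}^p$: assign each regime to the first $r_k$ which is at least its $\W_{q,q}$ distance, and merge the regimes assigned to the same $k$. The proof of (i) turns a solution into a coupling of $\mu$ and $\rho$ which is simulated in $n$ steps.
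\end{arem}

The logarithms in Theorem \ref{main} come from the many scales of the function $t\mapsto t^{p/q}$. For the function $t\mapsto 1\wedge t$ they disappear, and the coordinate-wise costs may be arbitrary. We denote by $\KL$ the relative entropy.

\begin{aprop}\label{trunc}
Let $\mu_i,\rho_i$ have finite supports $E_i,E_i'$ and let $c_i:E_i\times E'_i\to[0,1]$. Set
$$\mathcal E=\min\left\{\sum_{i=1}^n\int c_i\,d\pi_i+\Big(\sum_{i=1}^n\KL(\pi_i^1|\mu_i)+\KL(\pi_i^2|\rho_i)\Big)^{1/2}\right\},$$
where the $\pi_i$ are arbitrary probability measures on $E_i\times E_i'$, with marginals $\pi_i^1,\pi_i^2$. Then, for a universal constant $C$,
$$\frac{1\wedge\mathcal E}{C}\le\inf_{\nu<^\mu_\rho}\int\Big(1\wedge\sum_{i=1}^nc_i(x_i,y_i)\Big)\nu(dx,dy)\le1\wedge\mathcal E .$$
\end{aprop}

\begin{arem}
For $c_i=\un_{\{x_i\ne y_i\}}$, the optimal cost in Proposition \ref{trunc} is the total variation distance. Its exact computation is $\#P$-hard \cite{bha}, and it can be approximated in polynomial time \cite{fgjw}. Kontorovich \cite{kon} asked for a formula up to universal constants. Such formulas were found by Smirnov \cite{smi} for Bernoulli marginals and by Avital, Kontorovich, Vershynin and Zou \cite{akvz} in general. Proposition \ref{trunc} gives one for every cost. With $c_i=\un_{\{|x_i-y_i|>\varepsilon\}}$, it estimates the minimal probability that $\|X-Y\|_\infty>\varepsilon$.

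The closest work to Theorem \ref{main} that we know is that of Yu \cite{yu}. For identically distributed coordinates and $n\to\infty$, he obtains limit theorems for the minimal probability that an additive cost exceeds a threshold, by means of a nested transport problem between empirical measures. The sequential couplings of \cite{bemn} are designed for additive costs. Our proofs borrow four classical devices: the replacement of coordinates along random subsets (see \cite{cha}), Marton's entropy bound for conditioned product measures \cite{mar}, the Lipschitz extension from a large set (see \cite{haj}), and transport with entropic penalties on the marginals \cite{lms}.
\end{arem}

\section{Proof of Theorem \ref{main}}

We set $\theta=p/q$, so that $1-\theta=p\gamma$. For a decomposition, we write $t_k=\W_{q,q}^q(\mu^k,\rho^k)$. By \eqref{qq}, its cost in \eqref{defM} is $\sum_k\alpha_kt_k^\theta$. Convex combinations of product measures are always taken marginal by marginal. For these combinations, $H^2$ and $\W_{q,q}^q$ are jointly convex. We also use that $H$ is a distance and that $2h^2\le\KL$. It is convenient to allow regimes of weight zero, which we take equal to $(\mu,\rho)$.

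It is enough to prove (i)--(iii) for finitely supported marginals. Indeed, let $T:\R\to\R$ take finitely many values and satisfy $\sum_i\int|x-T(x)|^q(\mu_i+\rho_i)(dx)\le\varepsilon^q$. Applying $T$ to each coordinate gives measures $\hat\mu,\hat\rho$, and changes $D$ and $\W_{r,q}$, $r\le q$, by at most $2\varepsilon$. The image of an admissible decomposition is admissible. Conversely, an admissible decomposition of $(\hat\mu,\hat\rho)$ is the image of the admissible one given by $\mu_i^k=(\frac{d\hat\mu_i^k}{d\hat\mu_i}\circ T)\,\mu_i$ and the analogous formula for $\rho_i^k$. In both directions $t_k^{1/q}$ changes by at most $2\varepsilon_k$, where $\varepsilon_k^q=\sum_i\int|x-T(x)|^q(\mu^k_i+\rho^k_i)(dx)$. As $\sum_k\alpha_k\varepsilon_k^q\le\varepsilon^q$, the quantity $\M_{p,q}$ also changes by at most $2\varepsilon$. We thus assume that $\mu_i$ and $\rho_i$ have finite supports $E_i$ and $E_i'$.

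\medskip
Using one regime for all the coordinates would destroy their independence, and drawing one regime per coordinate would use the rare regimes too often. The following lemma shows that there is a compromise, in which regime $k$ is used with probability of order $\alpha_k$ whatever the dimension.

\begin{alem}\label{switch}
Let $(\alpha_k,\mu^k,\rho^k)_{0\le k\le K}$ be an admissible decomposition and let $\pi_i^k$ be couplings of $\mu_i^k$ and $\rho_i^k$. There exist $X\sim\mu$, $Y\sim\rho$ and random labels $\kappa_1,\dots,\kappa_n$ such that
\begin{equation}\label{labels}
\PP(\kappa_i=k,\,X_i=x,\,Y_i=y)=\alpha_k\pi_i^k(x,y),
\end{equation}
and such that the events $V_k=\{\exists i:\kappa_i=k\}$ have the following properties.
\begin{itemize}
\item[(a)] For $k\ge1$, $\PP(V_k)\le15\alpha_k$.
\item[(b)] If $\alpha_0\ge1/2$, then for every $k\ge0$ and every function $w\ge0$,
$$\E[w(X)\un_{V_k}]\le47\alpha_k\max_{i,\ x\in E_i}\E[w(X)^2|X_i=x]^{1/2},$$
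and the analogous inequality holds for $Y$.
\end{itemize}
\end{alem}

\begin{adem}[of Lemma \ref{switch}]
We transform $X$ into $Y$ one coordinate at a time, and change the regime as rarely as the marginal laws permit.

A {\it state} is a pair $s=(B,z)$, where $B\subset\{1,\dots,n\}$ is the set of the coordinates already treated, $z_i\in E_i'$ for $i\in B$ and $z_i\in E_i$ for $i\notin B$. On the states with $|B|=j$, consider the probability measure
$$\omega_j(B,z)=\binom nj^{-1}\prod_{i\in B}\rho_i(z_i)\prod_{i\notin B}\mu_i(z_i).$$
For $1\le j\le n$, let $\nu_j$ be the law of the following triple $(s,k,s')$. Draw $B$ uniformly among the sets of size $j-1$, $i$ uniformly outside $B$, and independently $k$ with law $\alpha$. Draw $(z_i,z_i')$ with law $\pi_i^k$. For $l\ne i$, draw independently $z_l=z'_l$ with law $\rho_l$ if $l\in B$ and $\mu_l$ otherwise. Set $s=(B,z)$ and $s'=(B\cup\{i\},z')$. Under $\nu_j$, the pairs $(s,k)$ and $(k,s')$ have laws $\omega_{j-1}(s)\alpha_ka_k(s)$ and $\omega_j(s')\alpha_kb_k(s')$, where
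$$a_k(B,z)=\frac1{n-|B|}\sum_{i\notin B}\frac{\mu_i^k(z_i)}{\mu_i(z_i)},\qquad b_k(B,z)=\frac1{|B|}\sum_{i\in B}\frac{\rho_i^k(z_i)}{\rho_i(z_i)}.$$
Notice that $\sum_k\alpha_ka_k=\sum_k\alpha_kb_k=1$.

To glue $\nu_j$ to $\nu_{j+1}$, we must couple, at each state $s$ with $0<|B|<n$, the law $(\alpha_kb_k)_k$ of the incoming regime with the law $(\alpha_ka_k)_k$ of the outgoing one. Set $\zeta_0=0$, $\zeta_k=\min(a_k,b_k,1)$ for $k\ge1$, and $\beta=1-\sum_k\alpha_k\zeta_k\ge\alpha_0$. We use the coupling
$$\Pi_s(k,l)=\un_{\{k=l\}}\alpha_k\zeta_k+\frac1\beta\,\alpha_k(b_k-\zeta_k)\,\alpha_l(a_l-\zeta_l),$$
where the second term is zero if $\beta=0$.

Draw $(S_0,k_1,S_1)$ with law $\nu_1$. Given the path up to $(k_j,S_j)$, draw $k_{j+1}$ from $\Pi_{S_j}$ conditioned on its first coordinate being $k_j$. Then draw $S_{j+1}$ from $\nu_{j+1}$ conditioned on $(s,k)=(S_j,k_{j+1})$. By induction, $(S_{j-1},k_j,S_j)$ has law $\nu_j$ and $S_j$ has law $\omega_j$. Hence $S_0=(\emptyset,X)$ and $S_n=(\{1,\dots,n\},Y)$, with $X\sim\mu$ and $Y\sim\rho$. Each coordinate $i$ is treated at exactly one step $j$, and we set $\kappa_i=k_j$. Each of the $n$ steps contributes $\alpha_k\pi_i^k(x,y)/n$ to the probability in \eqref{labels}, which proves this identity. The probability of a possible path is
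$$\prod_{j=1}^n\nu_j(s_{j-1},k_j,s_j)\prod_{j=1}^{n-1}\frac{\Pi_{s_j}(k_j,k_{j+1})}{\omega_j(s_j)\,\alpha_{k_j}b_{k_j}(s_j)\,\alpha_{k_{j+1}}a_{k_{j+1}}(s_j)}.$$
Thus reversing time and replacing $B$ by its complement gives the same construction with the roles of $\mu$ and $\rho$ exchanged. It is therefore enough to prove (b) for $X$.

Fix $k\ge1$ and set $\xi_i=\sqrt{\mu_i^k/\mu_i}-1$ and $\eta_i=h^2(\mu_i^k,\mu_i)$. Then $\int\xi_id\mu_i=-\eta_i$, $\int\xi_i^2d\mu_i=2\eta_i$ and $\sum_i\eta_i\le1$. Let $B_j$ be the first component of $S_j$. A coordinate $i\notin B_j$ still has its initial value $X_i$, so that for $0\le j<n$,
$$a_k(S_j)-1=Q_j+Z_j,\qquad Q_j=\frac1{n-j}\sum_{i\notin B_j}\xi_i^2(X_i),\qquad Z_j=\frac2{n-j}\sum_{i\notin B_j}\xi_i(X_i).$$
Since $S_j$ has law $\omega_j$,
$$\E[Z_j^2]\le\frac4{(n-j)^2}\,\E\Big[2\sum_{i\notin B_j}\eta_i+\Big(\sum_{i\notin B_j}\eta_i\Big)^2\Big]\le\frac{12}{n(n-j)}.$$
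As $Q_j\ge0$, this bound and its analogue for $b_k$ give
\begin{equation}\label{neg}
\|(a_k(S_j)-1)^-\|_{L^2}\le\sqrt{\frac{12}{n(n-j)}},\qquad\|(b_k(S_j)-1)^-\|_{L^2}\le\sqrt{\frac{12}{nj}}.
\end{equation}
On $V_k$, either $k_1=k$, or $k_j\ne k=k_{j+1}$ for some $1\le j<n$. For a given $j$, the latter event has probability at most $\alpha_k\E[(a_k-\zeta_k)(S_j)]$, and
\begin{equation}\label{defect}
a_k-\zeta_k\le(a_k-1)^++(b_k-1)^-.
\end{equation}
The variable $a_k(S_j)-1$ is centered, so its positive and negative parts have the same mean. With \eqref{neg} and $\sum_{j=1}^n(nj)^{-1/2}\le2$, we obtain $\PP(V_k)\le(1+4\sqrt{12})\alpha_k\le15\alpha_k$.

For (b), we may assume that the maximum equals one, so that $\E[w(X)^2]\le1$. The case $k=0$ is then clear. For $k\ge1$, the Cauchy--Schwarz inequality yields
$$\E[w(X)Q_j]\le\frac1{n-j}\sum_{i=1}^n\E[w(X)^2\xi_i^2(X_i)]^{1/2}\,\E[\xi_i^2(X_i)\un_{\{i\notin B_j\}}]^{1/2}\le\frac2{\sqrt{n(n-j)}}.$$
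Therefore $\E[w(X)(a_k(S_j)-1)^+]\le6/\sqrt{n(n-j)}$, while $\E[w(X)(b_k(S_j)-1)^-]\le4/\sqrt{nj}$. Given $X$, the event $\{k_1=k\}$ has probability $\alpha_ka_k(S_0)$. Given the whole path up to $S_j$, the event $\{k_j\ne k=k_{j+1}\}$ has probability at most $2\alpha_k(a_k-\zeta_k)(S_j)$, because $\beta\ge1/2$. By \eqref{defect}, $\E[w(X)\un_{V_k}]\le(7+2(12+8))\alpha_k=47\alpha_k$.
\end{adem}

We apply the lemma with $\pi_i^k=\mu_i^k\diamond\rho_i^k$. The variable $\Sigma_k=\sum_i\un_{\{\kappa_i=k\}}|X_i-Y_i|^q$ has mean $\alpha_kt_k$ and vanishes outside $V_k$. Moreover $\|X-Y\|_q^p\le\sum_k\Sigma_k^\theta$. By H\"older's inequality, every random variable $\Xi\ge0$ satisfies
\begin{equation}\label{holder}
\E\big[\Xi\,\|X-Y\|_q^p\big]\le\sum_k(\alpha_kt_k)^\theta\,\E\big[\Xi^{1/(1-\theta)}\un_{V_k}\big]^{1-\theta}.
\end{equation}
For $\Xi=1$ and $\alpha_0=0$, the right-hand side is at most $15^{1-\theta}\sum_k\alpha_kt_k^\theta$. This proves (i).

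\medskip
The reverse inequalities rely on the fact that any decomposition can be made admissible, at a price which depends on its Hellinger distances.

\begin{alem}\label{dilute}
Let $(\alpha_k,\mu^k,\rho^k)$ be any decomposition and let $\ell_k\ge\max(1,H^2(\mu^k,\mu),H^2(\rho^k,\rho))$. Then $\M_{p,q}^p(\mu,\rho)\le10\sum_k\alpha_k\ell_k^{1-\theta}t_k^\theta$.
\end{alem}

\begin{adem}[of Lemma \ref{dilute}]
Set $\beta_k=5\ell_k\alpha_k$, $s_k=t_k/(5\ell_k)$ and $A=\sum_k\beta_ks_k^\theta$. Splitting one regime into two copies if necessary, we choose a set $I$ of indices such that $\sum_{k\in I}\beta_k=1$ and $s_l\le s_*:=\min_{k\in I}s_k$ for $l\notin I$. Then $a:=\sum_{k\in I}\alpha_k\le1/5$ and $s_*^\theta\le A$.

Let $(\check\mu,\check\rho)$ and $(\bar\mu,\bar\rho)$ be the $\alpha$-weighted averages of the regimes in $I$ and outside $I$. We have $\mu=a\check\mu+(1-a)\bar\mu$ and $aH^2(\check\mu,\mu)\le\sum_{k\in I}\alpha_k\ell_k=1/5$. Hence
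$$H^2(\bar\mu,\mu)\le aH^2(\bar\mu,\check\mu)\le\tfrac25H^2(\bar\mu,\mu)+\tfrac25,$$
that is $H^2(\bar\mu,\mu)\le2/3$. The same holds for $\bar\rho$. For $k\in I$, give the weight $\beta_k$ to the regime
$$\frac1{5\ell_k}(\mu^k,\rho^k)+\Big(1-\frac1{5\ell_k}\Big)(\bar\mu,\bar\rho).$$
This is a decomposition of $(\mu,\rho)$, and it is admissible since $1/5+2/3\le1$. Furthermore,
$$\bar t:=\W_{q,q}^q(\bar\mu,\bar\rho)\le\frac54\sum_{l\notin I}\beta_ls_l\le\frac54s_*^{1-\theta}A\le\frac54A^{1/\theta}.$$
The new cost is thus at most $\sum_{k\in I}\beta_k(s_k+\bar t)^\theta\le(1+(5/4)^\theta)A$. We conclude because $A=5^{1-\theta}\sum_k\alpha_k\ell_k^{1-\theta}t_k^\theta$ and $5^{1-\theta}(1+(5/4)^\theta)\le10$.
\end{adem}

We now prove (ii). Let $(X,Y)$ be any coupling of $\mu$ and $\rho$. We realize it on $(0,1]$, endowed with the Lebesgue measure, in such a way that $d(u)=\|X(u)-Y(u)\|_q$ is non-increasing. This function is constant on $(0,2^{-K}]$ for some $K\ge1$. Let $J_k=(2^{-k},2^{1-k}]$ for $1\le k\le K$, and $J_{K+1}=(0,2^{-K}]$. Let $\alpha_k$ be the length of $J_k$, and let $\mu_i^k,\rho_i^k$ be the laws of $X_i,Y_i$ given $J_k$. This is a decomposition with $t_k\le d(\alpha_k)^q$. Since $\mu$ is a product measure,
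$$2H^2(\mu^k,\mu)\le\sum_{i=1}^n\KL(\mu_i^k|\mu_i)\le\KL\big(\mathrm{Law}(X|J_k)\,\big|\,\mu\big)\le\log(1/\alpha_k),$$
and similarly for $\rho$. We may thus take $\ell_k=\log(e/\alpha_k)$ in Lemma \ref{dilute}. The function $\psi(u)=\log(e/u)^{p\gamma}d(u)^p$ is non-increasing, so that
$$\M_{p,q}^p\le10\sum_k\alpha_k\psi(\alpha_k)\le20\sum_k\int_{\alpha_k/2}^{\alpha_k}\psi(u)du\le40\int_0^1\psi(u)du .$$
The norm of $u\mapsto\log(e/u)$ in $L^{1/\tau}$ is at most $2/\tau$. By H\"older's inequality, $\M_{p,q}\le80\,\tau^{-\gamma}\|d\|_{L^r}$, which gives the first part of (ii). For \eqref{log}, take $\tau=1/\Lambda$ and a coupling which is optimal for $\W_{p,q}$. Then $\|d\|_{L^r}\le\|d\|_{L^p}^{1-\tau}\|d\|_{L^q}^\tau\le\W_{p,q}^{1-\tau}D^\tau\le e\,\W_{p,q}$.

\medskip
We turn to (iii), where $p=1$, $\theta=1/q$ and $\gamma=1-\theta$. We obtain additive potentials by duality, replace them by a Lipschitz function, and control the error with Lemma \ref{switch}(b). By scaling, we assume that $\W_{1,q}(\mu,\rho)=1$, and we write $\M=\M_{1,q}(\mu,\rho)$. Set
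$$N=\lceil\gamma^{-1}\log_2D\rceil,\qquad L=\frac{30}\gamma+2\log(N+2),\qquad L_k=L+(k-N)^+,\qquad\delta=\big((N+2)e^{-L}\big)^\gamma .$$
Since $Le^{-L/2}\le1$, we have
\begin{equation}\label{small}
\sum_{k\ge0}e^{-L_k}\le\delta^{1/\gamma}\qquad\text{and}\qquad L^\gamma\delta\le e^{-15}.
\end{equation}
Choose $K\ge N$ such that $2^K$ exceeds all the distances between the supports of $\mu$ and $\rho$. Let
$$P=\min\sum_{k=0}^K\alpha_k\Big(\frac{2^k\ell_k}{L_k}+2^{k(1-q)}t_k\Big),\qquad\ell_k=L_k+H^2(\mu^k,\mu)+H^2(\rho^k,\rho),$$
where the minimum runs over all the decompositions indexed by $\{0,\dots,K\}$, admissible or not. Notice that $P\ge1$.

\smallskip
{\it Step 1: comparison of $\M$ and $P$.} Consider a minimizer. For $k\le N$,
$$\ell_k^\gamma t_k^{1/q}=L^\gamma\big(2^k\ell_k/L\big)^\gamma\big(2^{k(1-q)}t_k\big)^{1/q}\le L^\gamma\big(2^k\ell_k/L+2^{k(1-q)}t_k\big).$$
For $k>N$ we have $2^{-k}L_k\le2^{-N}L$, so that $\sum_{k>N}\alpha_k\ell_k\le2^{-N}LP$. We also have $\sum_k\alpha_kt_k\le D^q$, because $\bigotimes_i\sum_k\alpha_k(\mu_i^k\diamond\rho_i^k)$ is a coupling of $\mu$ and $\rho$. By H\"older's inequality, $\sum_{k>N}\alpha_k\ell_k^\gamma t_k^{1/q}\le(2^{-N}LP)^\gamma D\le L^\gamma P$. Lemma \ref{dilute} now gives
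\begin{equation}\label{MP}
\M\le20L^\gamma P.
\end{equation}

{\it Step 2: duality.} Let $\mathcal U_i$ be the convex set of the functions $u$ on $E_i$ such that $\int u\,d\eta\le h^2(\eta,\mu_i)$ for every probability measure $\eta$ on $E_i$. By convexity and continuity, $h^2(\eta,\mu_i)=\sup_{u\in\mathcal U_i}\int u\,d\eta$. Testing with Dirac masses, and using the variational formula for the relative entropy, we see that every $u\in\mathcal U_i$ satisfies
\begin{equation}\label{u}
u\le1\qquad\text{and}\qquad\log\int e^{2u}d\mu_i=\sup_\eta\Big(2\int u\,d\eta-\KL(\eta|\mu_i)\Big)\le0 .
\end{equation}
Define $\mathcal U_i'$ in the same way from $\rho_i$. Then
$$P=\min_{\alpha,\sigma}\ \sup_{u_i^k\in\mathcal U_i,\ v_i^k\in\mathcal U'_i}\ \sum_{k=0}^K\Big(2^k\alpha_k+\sum_{i=1}^n\int\chi_i^k\,d\sigma_i^k\Big),$$
where $\chi_i^k(x,y)=2^{k(1-q)}|x-y|^q+2^k(u_i^k(x)+v_i^k(y))/L_k$. The minimum runs over the compact polytope of the non-negative measures $\sigma_i^k$ with mass $\alpha_k$ such that $\sum_k\sigma_i^k$ is a coupling of $\mu_i$ and $\rho_i$.

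The expression is affine in each group of variables. By the minimax theorem, we can fix the $u_i^k$ and $v_i^k$ so that the minimum over $(\alpha,\sigma)$ is at least $P/2$. The dual of this finite linear program provides functions $f_i,g_i$ and numbers $\lambda_i^k$ such that
$$f_i(x)-g_i(y)\le\chi_i^k(x,y)+\lambda_i^k,\qquad\sum_{i=1}^n\lambda_i^k\le2^k,\qquad\sum_{i=1}^n\Big(\int f_id\mu_i-\int g_id\rho_i\Big)\ge\frac P2 .$$
Set $f(x)=\sum_if_i(x_i)$, and define $g,u^k,v^k$ likewise. Let
$$\Gamma(x)=\max_k\Big(\frac{u^k(x)}{L_k}-1\Big)^+,\qquad\Gamma'(y)=\max_k\Big(\frac{v^k(y)}{L_k}-1\Big)^+ .$$
For $x$ and $y$ in the supports of $\mu$ and $\rho$, we sum the constraints over $i$, for the smallest $k\ge0$ such that $2^k\ge\|x-y\|_q$. This gives
\begin{equation}\label{fg}
f(x)-g(y)\le\|x-y\|_q+2^k(3+\Gamma(x)+\Gamma'(y))\le(\|x-y\|_q+1)(7+2\Gamma(x)+2\Gamma'(y)).
\end{equation}

{\it Step 3: a Lipschitz function.} Let $w=e^\Gamma\un_{\{\Gamma>0\}}$ and $w'=e^{\Gamma'}\un_{\{\Gamma'>0\}}$. Since $\gamma L_k\ge1$,
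\begin{equation}\label{w}
w^{1/\gamma}\le\sum_{k=0}^Ke^{u^k-L_k}.
\end{equation}
By \eqref{small} and \eqref{u}, $\int w\,d\mu\le\delta<1$, and similarly $\int w'd\rho<1$. In particular, the set $\{\Gamma=0\}$ is not empty. The function
$$\varphi(z)=\max_{x:\ \Gamma(x)=0}\big(f(x)-7\|x-z\|_q\big)$$
is $7$-Lipschitz on $\R^n$, so that $\int\varphi\,d(\mu-\rho)\le7$. We have $\varphi\ge f$ on $\{\Gamma=0\}$ and, by \eqref{fg}, $\varphi\le g+7$ on $\{\Gamma'=0\}$. It follows that, for all $x,y$ in the supports,
\begin{equation}\label{err}
f(x)-g(y)\le\varphi(x)-\varphi(y)+7+14(\|x-y\|_q+1)(w(x)+w'(y)).
\end{equation}
Indeed, this is clear if $\Gamma(x)=\Gamma'(y)=0$. Otherwise it follows from \eqref{fg}, from $\varphi(x)-\varphi(y)\ge-7\|x-y\|_q$, and from $14+2\Gamma(x)+2\Gamma'(y)\le14(w(x)+w'(y))$.

\smallskip
{\it Step 4: the error term.} We are free to integrate \eqref{err} against any coupling. Since $\M>0$ by (i), there is an admissible decomposition with cost at most $2\M$. Splitting one regime if necessary, we merge the regimes with the smallest values of $t_k$ into a single regime of weight $\alpha_0=1/2$. By convexity, the decomposition remains admissible and $t_0\le t_k$ for all $k$. Its cost is therefore at most $4\M$.

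Let $(X,Y)$ be given by Lemma \ref{switch} for this decomposition. By \eqref{u}, $\E[e^{2u^l(X)}|X_i]\le e^2$ for all $i$ and $l$. Lemma \ref{switch}(b), \eqref{w} and \eqref{small} then give $\E[w(X)^{1/\gamma}\un_{V_k}]\le47e\,\alpha_k\delta^{1/\gamma}$. As $47e\le128$, we deduce from \eqref{holder} that
$$\E\big[w(X)\|X-Y\|_q\big]\le128\,\delta\sum_k\alpha_kt_k^{1/q}\le512\,\delta\M .$$
The same bound holds with $w'(Y)$ in place of $w(X)$. Taking expectations in \eqref{err}, we get $P/2\le42+28\cdot512\,\delta\M$. With \eqref{MP} and \eqref{small}, this yields
$$\M\le1680L^\gamma+6\cdot10^5e^{-15}\M\le1680L^\gamma+\M/2 .$$
Finally $N+2\le3\Lambda/\gamma$, so that $L\le36(1+\log\Lambda)/\gamma$. Since $\gamma^{-\gamma}\le e^{1/e}$, (iii) is proved.

\medskip
It remains to show that the exponents are sharp. Let $m\ge2$. Consider the intervals $I_j=[j(m^2+1),j(m^2+1)+m^2]$, $1\le j\le m$, which are separated by gaps of length one, and set $J(x)=j$ for $x\in I_j$. Take the measures of Remark \ref{ex} with $n=m$ and $\varepsilon\le m^{-9m}$, and spread each atom $j$ of their marginals uniformly on $I_j$. Let $\mu$ and $\rho$ be the resulting product measures on $\R^m$. We establish two facts about them.

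First, let $(\mu',\rho')$ be a regime of an admissible decomposition. Set $R=\W_{q,q}(\mu',\rho')$ and $\Delta=\sum_i\int J\,d(\rho_i'-\mu_i')$. The average of $\Delta$ over the regimes is $\varepsilon(m-1)$, and we claim that
\begin{equation}\label{Delta}
|\Delta|\le\min(m^2,\,R^q,\,10R).
\end{equation}
The first two bounds follow from $|J(y)-J(x)|\le\min(m,|x-y|^q)$. Let $G$ be the set of the points at distance at most $m$ from an endpoint of their interval. Distinguishing whether $|x-y|<m$ or not, we see that $|J(y)-J(x)|\le\un_G(x)+2|x-y|/m$. Moreover, $\mu_i'(G)\le2\mu_i(G)+4h^2(\mu_i',\mu_i)$ and $\mu_i(G)\le2/m$. Hence $|\Delta|\le8+2R$. Together with $|\Delta|\le R^q$, this gives the third bound.

Second, there exist probability measures $\tilde\mu,\tilde\rho$, which need not be products, such that
\begin{equation}\label{tilde}
\W_{p,q}(\tilde\mu,\tilde\rho)\le30\,\varepsilon^{1/p}m^{1/q},\qquad\max\big(\W_{q,q}(\mu,\tilde\mu),\W_{q,q}(\rho,\tilde\rho)\big)\le\varepsilon m^{9m}.
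\end{equation}
Indeed, Lemma \ref{switch} gives a coupling $(A,A')$ of the discrete measures of Remark \ref{ex} with $A_i'-A_i\in\{0,1\}$ and $\PP(A\ne A')\le15\varepsilon$. Given $(A,A')$, draw independent pairs $(X_i,Y_i)$ as follows. If $A_i'=A_i$, take $X_i=Y_i$ uniform on $I_{A_i}$. Otherwise take $X_i$ uniform on the last unit subinterval of $I_{A_i}$, and $Y_i=X_i+2$. The laws $\tilde\mu,\tilde\rho$ of $X,Y$ satisfy the first bound.

On each cube $I_{j_1}\times\dots\times I_{j_m}$, the measures $\mu$ and $\tilde\mu$ have the same mass, and their densities differ by at most $15\varepsilon$. The density of $\mu$ is a constant at least equal to $m^{-4m}$. The ratio of the densities thus lies in $[1-\upsilon,1+\upsilon]$, where $\upsilon=15\varepsilon m^{4m}\le1/2$. Under $\tilde\mu$, the successive conditional densities on the cube are then between $1-4\upsilon$ and $1+4\upsilon$ times the uniform one. Hence the Knothe--Rosenblatt map from $\tilde\mu$ to $\mu$, built on each cube from the conditional distribution functions, moves each coordinate by at most $4\upsilon m^2$. This gives $\W_{q,q}(\mu,\tilde\mu)\le4\upsilon m^3\le\varepsilon m^{9m}$. The same argument applies to $\rho$.

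Suppose that $p>1$ and choose $\varepsilon=m^{-9mp/(p-1)}$. By \eqref{tilde}, $\W_{p,q}\le32\,\varepsilon^{1/p}m^{1/q}$. By \eqref{Delta}, $|\Delta|\le10R^p$, so that $\M_{p,q}^p\ge\varepsilon(m-1)/10$. Therefore $\M_{p,q}\ge m^\gamma\W_{p,q}/640$. Comparing the means of the first coordinate gives $\W_{p,q}\ge\varepsilon$, and $D\le m^5$. Hence $\Lambda=O(m\log m)$ as $m\to\infty$, and \eqref{log} fails with any exponent smaller than $\gamma$.

Suppose finally that $p=1$. Let $\varepsilon=m^{-9m}$, $N=\lceil m^{9m/\gamma}\rceil$ and $s_l=m^{2l}$. On $\R^{Nm}$, take the product of $N$ blocks, where block $l$ is the above pair with parameter $\varepsilon/s_l$, dilated by the factor $s_l$. Applying \eqref{tilde} in each block, we get
$$\W_{1,q}\le30N\varepsilon m^{1/q}+2N^{1/q}\varepsilon m^{9m}\le32N\varepsilon m^{1/q}.$$
Consider a regime of an admissible decomposition, with $\W_{q,q}$ distance $R$, and let $\Delta_l$ be the quantity $\Delta$ of block $l$ before dilation. By \eqref{Delta},
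$$\sum_{l=1}^Ns_l|\Delta_l|\le\sum_{l=1}^N\min\big(s_lm^2,\ R^qs_l^{1-q},\ 10R\big)\le C_qR .$$
Indeed, the indices with $s_lm^2\le R$ and those with $s_l\ge R$ give two geometric sums, and at most one index remains. Averaging over the regimes yields $\M_{1,q}\ge N\varepsilon(m-1)/C_q\ge m^\gamma\W_{1,q}/(64C_q)$. As $\W_{1,q}\ge\varepsilon$ and $D\le m^{2N+6}$, we have $\log\Lambda=O(m\log m)$. Thus \eqref{loglog} fails with any exponent smaller than $\gamma$, and the proof of Theorem \ref{main} is complete.

\section{Proof of Proposition \ref{trunc}}

Let $\mathcal T$ be the optimal cost and let $c(x,y)=\sum_ic_i(x_i,y_i)$. For a family $(\pi_i)$, we denote by $a$ and $b$ the two terms in the definition of $\mathcal E$, and we set $\pi=\bigotimes_i\pi_i$. By Pinsker's inequality, the total variation distances from the two marginals of $\pi$ to $\mu$ and $\rho$ add up to at most $b$. Gluing $\pi$ with two maximal couplings gives $\mathcal T\le a+b$, which proves the upper bound.

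For the lower bound, multiply all the costs by a number in $[0,1]$. This does not increase $\mathcal T$, and $\mathcal E$ depends continuously on this number and vanishes at zero. We may therefore assume that $s:=\mathcal E\in(0,1]$. Let $(\pi_i)$ minimize $a+b^2/s$. Testing with a minimizer of $a+b$, and using $b^2/s\ge b-s/4$, we get
$$3s/4\le a+b^2/s\le s .$$
The marginals of $\pi_i$ have full support, since $t\log t$ has slope $-\infty$ at zero. The first order conditions provide numbers $\lambda_i$ such that the functions
$$f_i=\lambda_i-\frac1s\log\frac{\pi_i^1}{\mu_i},\qquad g_i=\frac1s\log\frac{\pi_i^2}{\rho_i}$$
satisfy $f_i(x)-g_i(y)\le c_i(x,y)$, with equality on the support of $\pi_i$. Every point belongs to a pair where equality holds and $0\le c_i\le1$, so that $f_i$ and $g_i$ have oscillation at most one. Integrating against $\pi_i$ shows that $\sum_i\lambda_i=a+b^2/s$. Since relative entropies are non-negative, $f=\sum_if_i$ and $g=\sum_ig_i$ satisfy
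\begin{equation}\label{gain}
\int f\,d\mu-\int g\,d\rho\ge\sum_{i=1}^n\lambda_i\ge3s/4 .
\end{equation}

Let $(X,Y)$ have law $\pi$, and let $C$ denote universal constants. For $t\in[0,s]$, tilting $\pi_i^1$ by $e^{tf_i}$ gives a density at least $1/e$, and thus a variance of $f_i$ at least $\Var f_i(X_i)/e$. Hence
$$\KL(\pi_i^1|\mu_i)=\log\E\big[e^{s(f_i(X_i)-\E f_i(X_i))}\big]\ge\frac{s^2}{2e}\Var f_i(X_i),$$
and similarly for $g_i$. As $b\le s$, we obtain $\Var f(X)+\Var g(Y)\le2e$. The density $\mu_i/\pi_i^1$ is an $es$-Lipschitz function of $f_i$, so that
\begin{equation}\label{chi}
\E\Big[\Big(\frac{d\mu}{d\pi^1}(X)-1\Big)^2\Big]\le\prod_{i=1}^n\big(1+e^2s^2\Var f_i(X_i)\big)-1\le Cs^2,
\end{equation}
and the same holds for $\rho$. Adding the same constant to $f$ and $g$, we assume that $\E f(X)=0$. Then $\E g(Y)=-a\in[-1,0]$. The summands are independent and have oscillation at most one, whence
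$$\E[f(X)^4+g(Y)^4]\le C\qquad\text{and}\qquad\E[f(X)^2+g(Y)^2\,|\,X_i,Y_i]\le C\quad\text{for all }i.$$

For $M\ge1$, let $\psi$ be the projection on $[-M,M]$ and let $\chi(t)=t-\psi(t)$. Both functions are non-decreasing and $1$-Lipschitz, and $|\chi(t)|\le t^2/M$. By \eqref{chi} and the Cauchy--Schwarz inequality,
$$\int\chi(f)\,d\mu-\int\chi(g)\,d\rho\le\frac{Cs}M+\E\big[\chi(f(X))-\chi(g(Y))\big].$$
The last integrand is at most $c(X,Y)$, and it vanishes unless $f(X)^2+g(Y)^2>M^2$. Its expectation is thus at most
$$\frac1{M^2}\sum_{i=1}^n\E\big[c_i(X_i,Y_i)\big(f(X)^2+g(Y)^2\big)\big]\le\frac{Ca}{M^2}\le\frac{Cs}M .$$
Finally, $\psi(f(x))-\psi(g(y))\le2M(1\wedge c(x,y))$ for all $x$ and $y$. With \eqref{gain}, we deduce that $2M\mathcal T\ge3s/4-Cs/M$. Taking for $M$ a large universal constant gives $\mathcal T\ge s/(4M)$, which ends the proof.

\end{document}
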